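# RFF-UCB with Few Features: Sharp Regret Lower Bounds for Prompt-Aware Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Leung and Farnia (2025) assign prompts to generative models with a per-arm kernelized UCB rule. Their algorithm RFF-UCB accelerates this rule with $D$ random Fourier frequencies. Their regret guarantee, proved for a staged variant, uses at least order $t^4$ frequencies in round $t$, while their experiments use 200. We determine how many frequencies RFF-UCB needs.

We study worst-case expected regret for two models and i.i.d. unit-norm prompts of arbitrary ambient dimension and effective dimension at most $\log T$. The kernel is fixed. The ridge and exploration parameters are constant across rounds and optimally tuned. For the RBF kernel, the threshold for $\widetilde O(\sqrt T)$ regret is $D=T^{(1+o(1))/\log\log T}$. With $D=\exp((\log T)^a)$ and $0<a<1$, the regret is $T^{(3-2a)/(4-2a)+o(1)}$, and polylogarithmic $D$ forces regret at least $T^{3/4-o(1)}$. For Matérn kernels of smoothness $\nu>1$, the threshold is $D=T^{1+o(1)}$. The results hold whether the frequencies are drawn once or redrawn at every call. The lower bounds concern RFF-UCB itself and do not cover the staged variant.

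## 1 Introduction

Which generative model answers best often depends on the prompt. Hu, Leung and Farnia (2025) learn this dependence online with PAK-UCB, which fits one kernel ridge regression per model and selects the model with the largest optimistic estimate. Exact regression becomes expensive as data accumulate. They therefore also propose RFF-UCB, which uses $D$ random Fourier frequencies and takes time $O(tD^2)$ in round $t$.

The value of this acceleration depends on how small $D$ can be. Their regret bound of $\widetilde O(\sqrt{d_{\rm eff}GT})$ for $G$ models is proved for a staged variant, Sup-RFF-UCB. That proof requires at least order $t^4|\Psi|^3$ frequencies, where $|\Psi|$ is the size of the regression set. One might hope that a number close to the effective dimension $d_{\rm eff}$ is enough, as it is for Nyström approximations.

We show that it is not enough for RFF-UCB, and we find the correct number. A poor kernel approximation does not by itself imply large regret, for two reasons. First, the algorithm only needs to rank the models. It also chooses its own training data and adds a bonus that is nonlinear in the features. Second, a direction that the features represent weakly can still be fitted by lowering the ridge parameter.

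To handle the first issue, we place prompts on a circle along which the better model alternates. We show that correct routing of every prompt contradicts the normal equations of the regression. To handle the second, we use near-duplicate prompts, at distance of order $T^{-1/2}$ from one another. They contribute at most one unit to our bound on the effective dimension. Yet they make a small ridge parameter over-explore, and they impose an implicit ridge that tuning cannot remove.

For two models, effective dimension at most $\log T$, and parameters that are constant across rounds, our contributions are:

- A regret lower bound for the RBF kernel that holds for every tuning, with a matching upper bound. Together they place the threshold at $T^{(1+o(1))/\log\log T}$ frequencies, including the constant in the exponent.
- The exact regret exponent for $D=\exp((\log T)^a)$, $0<a<1$, and a lower bound of $T^{3/4-o(1)}$ for polylogarithmic $D$.
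- A threshold of $T^{1+o(1)}$ frequencies for Matérn kernels with $\nu>1$. For these kernels, the cost bound $O(tD^2)$ gives no polynomial saving over the cubic cost of exact regression.

## 2 Related Work

**Approximate kernelized bandits.** Staged UCB algorithms go back to Auer (2002), Chu et al. (2011) and Valko et al. (2013). Mutný and Krause (2018) obtain regret guarantees with quadrature features in low dimension. Calandriello et al. (2019) and Zenati et al. (2022) use data-dependent Nyström features, whose number is governed by the effective dimension. Huang, Tan and Jose (2026) obtain upper bounds by treating the random feature error as a misspecification.

**Number of random Fourier features.** The features were introduced by Rahimi and Recht (2007). The closest work to ours is Avron et al. (2017). They show that $\widetilde O(T)$ frequencies spectrally approximate a $T\times T$ kernel matrix at unit ridge. They also give a matching RBF example on a domain of growing radius. We use their leverage function and their observation that random features undersample high frequencies. Cheng et al. (2023) prove lower bounds for preserving kernel distances. These results concern approximation, and they do not bound the regret of a tuned algorithm from below.

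**Regret lower bounds.** Iwazaki (2026) and Ma and Scarlett (2026) prove algorithm-independent lower bounds for kernel bandits, which do not involve a feature size. Ben Yahmed et al. (2026) show that LinUCB with a small radius can lock onto a bad action. Our Lemma 2 records elementary, familiar versions of under- and over-exploration.

**Techniques.** Bishop (1995) showed that input noise acts as a Tikhonov penalty. Mei, Misiakiewicz and Montanari (2022) use hypercontractivity to analyze random features. Our sharp constant comes from the reverse inequality of Borell (1982). Lemma 8 is a ridge version of the outlier removal of Dunagan and Vempala (2004). Lemma 9 combines the Gaussian rotation of Maurey and Pisier with the Remez inequality.

## 3 Preliminaries

### 3.1 Kernels and Their Random Features

Prompts lie on the unit sphere of $\mathbb R^d$, and the bandwidth $\sigma>0$ is fixed. After rescaling, the bandwidth is $1$ and the prompts lie on the sphere of radius $R=1/\sigma$. Our kernels have the form
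$$k(y,y')=\mathbb E\,e^{-S^2\|y-y'\|^2/2}=\mathbb E\cos(\omega^\top(y-y')),\qquad \omega=S\xi,\quad \xi\sim\mathcal N(0,I_d),$$
where $S>0$ is independent of $\xi$. The RBF kernel has $S=1$. The Matérn kernel of smoothness $\nu>1$ has $S^2=2\nu/\chi^2_{2\nu}$, so the density of $S$ is of order $u^{-2\nu-1}$ at infinity. In both cases $\mathbb E[S^2+S^{-1}]<\infty$. We write $\mathcal H$ for the RKHS.

Given i.i.d. frequencies $\omega_1,\dots,\omega_D$, let
$$\varphi(y)=D^{-1/2}\big(\cos\omega_j^\top y,\ \sin\omega_j^\top y\big)_{j\le D},\qquad \widetilde k(y,y')=\varphi(y)^\top\varphi(y').$$
Then $\|\varphi(y)\|=1$ and $\mathbb E\widetilde k=k$. The corresponding Gram matrices are $K$ and $\widetilde K$.

Throughout, $T$ is sufficiently large and $\ell=\log T/\log\log T$. Positive constants $c,C$ may depend on the kernel and on fixed parameters such as $\varepsilon$ and $a$. They never depend on $d,D,T$ or the tuning.

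### 3.2 The RFF-UCB Algorithm

In round $t$, a prompt $y_t\sim\rho$ is drawn independently. The learner selects a model $g_t\in[G]$ and observes a score in $[-1,1]$ with conditional mean $s_{g_t}(y_t)$. We assume $\|s_g\|_{\mathcal H}\le1$ for every $g$. The regret is $\sum_{t\le T}(\max_g s_g(y_t)-s_{g_t}(y_t))$.

RFF-UCB has a ridge parameter $\alpha>0$ and an exploration parameter $\eta\ge0$. It first tries each model once. Afterwards, let $\Phi_g$ and $v_g$ contain the features and scores of the past rounds assigned to $g$. The algorithm computes
$$V_g=\Phi_g^\top\Phi_g+\alpha I,\quad w_g=V_g^{-1}\Phi_g^\top v_g,\quad \widetilde\mu_g(y)=\varphi(y)^\top w_g,\quad \widetilde\sigma_g^2(y)=\varphi(y)^\top V_g^{-1}\varphi(y),$$
and selects a maximizer of the index $\widetilde\mu_g(y_t)+\eta\widetilde\sigma_g(y_t)$. This width equals that of Hu et al. because $\|\varphi(y)\|=1$.

Their pseudocode *redraws* the frequencies at every call, that is, for every round and model. The alternative is to *freeze* one draw. All our results hold for both versions.

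If $y$ has been assigned to $g$ exactly $N_g(y)$ times, the definitions give
$$\frac1{T+\alpha}\le\widetilde\sigma_g^2(y)\le\frac1{N_g(y)+\alpha},\qquad w_g^\top V_gw_g\le\|v_g\|^2.\tag{1}$$

## 4 Best-Tuned Regret as a Function of the Feature Size

Define $d_{\rm eff}$ as the supremum of $\operatorname{tr}[K(K+I)^{-1}]$ over all $T$-tuples of prompts in the support of $\rho$. Let $\mathcal I_T$ be the set of instances with $G=2$, any dimension $d$, and $d_{\rm eff}\le\log T$. For RFF-UCB with $D$ frequencies, set
$$\operatorname{Reg}_{T,D}(\alpha,\eta)=\sup_{\mathcal I_T}\mathbb E[\text{Regret}(T)],\qquad \operatorname{Reg}^\star_{T,D}=\inf_{\alpha>0,\ \eta\ge0}\operatorname{Reg}_{T,D}(\alpha,\eta).$$
The tuning may depend on $T$, $D$ and the kernel, but it is constant across rounds.

**Remark 1 (The class is easy for the exact kernel).** Since $\log(1+x)\le\frac{x}{1+x}(1+\log(1+x))$, every $T$-tuple from an instance in $\mathcal I_T$ satisfies
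$$\log\det(I+K)\le\gamma:=2\log^2T.\tag{2}$$
The standard analysis (Abbasi-Yadkori et al., 2011; Chowdhury and Gopalan, 2017) then gives suitably tuned PAK-UCB regret $O(\sqrt T\log^2T)$ on $\mathcal I_T$.

## 5 Feature Requirements of RFF-UCB

### 5.1 Lower Bounds

**Theorem 1 (RBF kernel).**

(a) For every $\varepsilon\in(0,1)$ there is $c>0$ such that $D\le T^{(1-\varepsilon)/\log\log T}$ implies
$$\operatorname{Reg}^\star_{T,D}\ge T^{1/2+c/\log\log T}.$$

(b) Fix $a\in[0,1)$. If $\log D\le(\log T)^{a+o(1)}$, then
$$\operatorname{Reg}^\star_{T,D}\ge T^{\frac{3-2a}{4-2a}-o(1)}.$$

The factor $T^{c/\log\log T}$ exceeds every power of $\log T$, so part (a) rules out $\widetilde O(\sqrt T)$ regret. Part (b) with $a=0$ covers constant and polylogarithmic $D$.

**Theorem 2 (Matérn kernel).** Fix $\nu>1$ and $\varepsilon\in(0,1)$.

(a) If $D\le T$, then $\operatorname{Reg}_{T,D}(\alpha,\eta)\ge T^{1-\varepsilon}/\sqrt D$ for all $\alpha\ge1/T$ and $\eta\ge0$.

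(b) There is $c>0$ such that $D\le T^{1-\varepsilon}$ implies $\operatorname{Reg}^\star_{T,D}\ge T^{1/2+c}$.

The proofs are in Appendix A. The hard instances depend on $T$, $D$ and the tuning, but not on the sampled frequencies. They have dimension $O(D^2)$. If $\alpha$ is bounded below by a positive constant, dimension three suffices.

### 5.2 Matching Upper Bounds

**Theorem 3.** The following bounds are attained with $\alpha=1$.

(a) For the RBF kernel and fixed $\varepsilon>0$, if $D\ge T^{(1+\varepsilon)/\log\log T}$, then $\operatorname{Reg}^\star_{T,D}\le C\sqrt T\log^2T$.

(b) For the RBF kernel and fixed $a\in[0,1)$, if $D\ge\log^4T$ and $\log D=(\log T)^{a+o(1)}$, then $\operatorname{Reg}^\star_{T,D}\le T^{\frac{3-2a}{4-2a}+o(1)}$.

(c) For either kernel and every $D$, we have $\operatorname{Reg}^\star_{T,D}\le C(\sqrt T+T/\sqrt D)\log^2T$.

The proof is in Appendix B. Part (c) rests on the sampling argument of Avron et al. (2017) and is included to show that Theorem 2 is sharp. For $G\le T$ models, the same bounds hold with an extra factor $\sqrt G$ for frozen frequencies and $G$ for redrawn frequencies.

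## 6 Conclusion

On two-model instances of logarithmic effective dimension, the feature threshold for $\widetilde O(\sqrt T)$ regret of RFF-UCB is $T^{(1+o(1))/\log\log T}$ with the RBF kernel. It is $T^{1+o(1)}$ with a Matérn kernel of smoothness $\nu>1$. Both are far below the feature sizes in the original analysis and far above the effective dimension.

The results are asymptotic and worst-case, so they do not conflict with the good experimental performance of 200 frequencies. We have not proved lower bounds for Sup-RFF-UCB or for parameters that change between rounds.

## References

- Abbasi-Yadkori, Y., Pál, D., Szepesvári, C. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- Auer, P. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
- Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A., Zandieh, A. Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. ICML, 2017. arXiv:1804.09893.
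- Ben Yahmed, A., Abeille, M., Janz, D., Calauzènes, C. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.
- Bishop, C. Training with noise is equivalent to Tikhonov regularization. Neural Computation, 1995.
- Borell, C. Positivity improving operators and hypercontractivity. Math. Z., 1982.
- Calandriello, D., Carratino, L., Lazaric, A., Valko, M., Rosasco, L. Gaussian process optimization with adaptive sketching: Scalable and no regret. COLT, 2019.
- Cheng, K., Jiang, S., Wei, L., Wei, Z. On the relative error of random Fourier features for preserving kernel distance. ICLR, 2023.
- Chowdhury, S. R., Gopalan, A. On kernelized multi-armed bandits. ICML, 2017.
- Chu, W., Li, L., Reyzin, L., Schapire, R. Contextual bandits with linear payoff functions. AISTATS, 2011.
- Dunagan, J., Vempala, S. Optimal outlier removal in high-dimensional spaces. JCSS, 2004.
- Hu, X., Leung, H., Farnia, F. PAK-UCB contextual bandit: An online learning approach to prompt-aware selection of generative models and LLMs. ICML, 2025. arXiv:2410.13287.
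- Huang, Y., Tan, V., Jose, S. Balancing expressivity and learnability in quantum kernel bandit optimization. arXiv:2607.01080, 2026.
- Iwazaki, S. Tighter regret lower bound for Gaussian process bandits with squared exponential kernel in hypersphere. arXiv:2602.17940, 2026.
- Ma, C., Scarlett, J. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
- Mei, S., Misiakiewicz, T., Montanari, A. Generalization error of random features and kernel methods: Hypercontractivity and kernel matrix concentration. ACHA, 2022.
- Mutný, M., Krause, A. Efficient high dimensional Bayesian optimization with additivity and quadrature Fourier features. NeurIPS, 2018.
- Nelson, E. The free Markoff field. J. Funct. Anal., 1973.
- Rahimi, A., Recht, B. Random features for large-scale kernel machines. NeurIPS, 2007.
- Remez, E. Sur une propriété des polynômes de Tchebycheff. Comm. Inst. Sci. Kharkow, 1936.
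- Tropp, J. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- Valko, M., Korda, N., Munos, R., Flaounas, I., Cristianini, N. Finite-time analysis of kernelised contextual bandits. UAI, 2013.
- Zenati, H., Bietti, A., Diemert, E., Mairal, J., Martin, M., Gaillard, P. Efficient kernelized UCB for contextual bandits. AISTATS, 2022.

## Appendix A. Proofs for Section 5.1

**Notation.** In each construction, all prompts have the same norm, which is at most $R$. Appending a constant coordinate places them on the required sphere without changing $k$, $\widetilde k$ or the indices. Model 2 always scores $0$, so $\widetilde\mu_2=0$. Model 1 has deterministic scores, except in Lemma 2(a).

Let $h=(T\,\mathbb ES^2)^{-1/2}$. If every prompt is within distance $h$ of one of $J$ points, then
$$d_{\rm eff}\le J+1.\tag{3}$$
Indeed, $\|k(\cdot,y)-k(\cdot,y')\|_{\mathcal H}^2\le\mathbb ES^2\|y-y'\|^2$. Projecting onto the span of the $J$ kernel functions splits $K$ into two positive semidefinite matrices, one of rank at most $J$ and one of trace at most $1$.

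Fix a small constant $r_0>0$. For $m\ge4$ and $0<r\le r_0$, define the *ring*
$$x_l=r\big(\cos(\pi l/m),\sin(\pi l/m)\big),\qquad 0\le l<2m.$$
For $\omega\in\mathbb R^2$ and $u>0$, let
$$F(\omega)=\frac1{2m}\sum_l(-1)^le^{\mathrm i\omega^\top x_l},\qquad \psi(u)=\frac1{2m}\sum_l(-1)^le^{-u^2(1-\cos(\pi l/m))}.$$
Expand $e^{x\cos\phi}=\sum_{p,q\ge0}(x/2)^{p+q}e^{\mathrm i(p-q)\phi}/(p!\,q!)$. The alternating average keeps only the terms with $p-q\equiv m\pmod{2m}$, and these have $\max(p,q)\ge m$. Hence
$$|F(\omega)|\le2e^{r\|\omega\|}\frac{(r\|\omega\|/2)^m}{m!},\qquad 2e^{-u^2}\frac{(u^2/2)^m}{m!}\le\psi(u)\le\min\Big\{1,\frac{2(u^2/2)^m}{m!}\Big\}.\tag{4}$$
The gap in the ring constructions will be
$$\Delta=\frac{\mathbb E[\psi(rS)e^{-S^2h^2/2}]}{\sqrt{\mathbb E\psi(rS)}}\le1.$$
Call $b$ *admissible* if $D^{-1}\sum_j|F(\omega_j)|^2\le b$ with probability at least $0.98$, for i.i.d. planar frequencies $\omega_j$. Lemma 4 converts a small admissible $b$ into a regret lower bound.

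### A.1 Proofs of Theorems 1 and 2

*Proof of Theorem 1.*

**1. The ring is poorly represented.** Take $r=r_0$ and $\lambda_m=(r^2/2)^m/m!$. By (4), $\Delta^2\ge\lambda_m$. Let $\Lambda=\log(100D)$, and suppose $\Lambda\le m$, as will hold below.

The variables $E_j=\|\omega_j\|^2/2$ are standard exponential. With probability at least $0.99$, all of them are at most $\Lambda$. When $E_j\le\Lambda$, (4) gives
$$|F(\omega_j)|^2\le4e^{3\sqrt m}\lambda_m E_j^m/m!.$$
Let $I(x)=x-1-\log x$, which is decreasing on $(0,1]$. Chernoff's bound yields
$$\mathbb E\big[E_j^m/m!\,;\,E_j\le\Lambda\big]=\mathbb P(\mathrm{Gamma}(m+1)\le\Lambda)\le e^{-mI(\Lambda/m)}.$$
By Markov's inequality, $b=400e^{3\sqrt m}\lambda_me^{-mI(\Lambda/m)}$ is admissible.

Given $A\in[1,T^{1/4}]$, choose the largest $m$ with $\lambda_m\ge A^2/T$. Then $\lambda_m\le CmA^2/T$, and
$$m=(1+o(1))\frac{\log(T/A^2)}{\log\log T},\qquad \Delta T\ge A\sqrt T,\qquad bT\le A^2e^{-mI(\Lambda/m)+o(\ell)}.\tag{5}$$

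**2. Part (a).** Here $D\le e^{(1-\varepsilon)\ell}$. Let $\iota=\min\{1,I(1-\varepsilon/2)\}>0$. The following three cases cover all tunings and feature sizes.

- Suppose $\alpha\ge e^{-\iota\ell/4}$. Take $A=e^{\iota\ell/4}$. Then $m\sim\ell$ and $bT\le e^{-\iota\ell/2+o(\ell)}$. Lemma 4(i) gives regret at least $\sqrt T e^{\iota\ell/4-o(\ell)}$.
- Suppose $\alpha<e^{-\iota\ell/4}$ and $D\ge e^{\ell/100}$. Lemma 3 gives regret at least $c\sqrt T\min\{e^{\iota\ell/8},e^{\ell/400}\}$.
- Suppose $D<e^{\ell/100}$. Take $A=e^\ell$. Since $I(1/99)>3$, we have $bT\le e^{-\ell+o(\ell)}$. Lemma 4(ii) gives regret at least $\sqrt T e^{0.98\ell-o(\ell)}$.

**3. Part (b).** Fix $0<\beta<\frac{1-a}{4-2a}$ and take $A=T^\beta$. By (5),
$$mI(\Lambda/m)\ge m\log\frac m{e\Lambda}\ge\big((1-2\beta)(1-a)-o(1)\big)\log T.$$
The choice of $\beta$ means that $2\beta<(1-2\beta)(1-a)$, so $bT\le T^{-c}$. Since $mD=T^{o(1)}$, Lemma 4(ii) gives regret at least $T^{1/2+\beta-o(1)}$. If $\alpha$ is bounded below by a positive constant, Lemma 4(i) gives the same bound. Letting $\beta$ increase to $\frac{1-a}{4-2a}$ finishes the proof. ∎

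*Proof of Theorem 2.* Fix $0<\zeta<\min\{\varepsilon/4,(\nu-1)/2\}$ and an integer $m>2\nu/\zeta$. Let $r=(DT^{2\zeta})^{-1/(2\nu)}$. Since $D\le T$, we have $h\le r\le r_0$. By (4) and the tail of $S$,
$$\mathbb E\psi(rS)\le Cr^{2\nu},\qquad \mathbb E[\psi(rS)e^{-S^2h^2/2}]\ge c\,\mathbb P(1\le rS\le2)\ge cr^{2\nu}.$$
Hence $\Delta\ge cr^\nu=cT^{-\zeta}/\sqrt D$.

With probability at least $0.99$, we have $\max_j\|\omega_j\|\le CD^{1/(2\nu)}$. On this event, (4) gives $|F(\omega_j)|^2\le CT^{-2m\zeta/\nu}$ for all $j$. So $b=T^{-4}$ is admissible.

For $\alpha\ge1/T$, Lemma 4(i) gives regret at least $cT^{1-\zeta}/\sqrt D$. This proves (a). It also gives regret at least $cT^{1/2+\varepsilon/4}$ when $D\le T^{1-\varepsilon}$.

For (b), it remains to treat $\alpha<1/T$. If $D\le T^{1/10}$, Lemma 4(ii) gives regret at least $cT^{3/4-\zeta}$. Otherwise, Lemma 3 gives regret at least $cT^{1/2+1/40}$. ∎

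### A.2 Auxiliary Lemmas

A *mistake* is a round in which the worse model is selected. A prompt is *misrouted* in a round if the worse model has the strictly larger index at that prompt.

**Lemma 1 (Counting mistakes).** Let $\rho$ be uniform on $N\le T^{3/4}$ prompts, each with gap $\delta$. Call a round $t>T/2$ *clean* if, before it, every prompt has appeared at least $T/(4N)$ times and there have been at most $\kappa T$ mistakes.

Suppose that each such round has an event of probability at least $0.9$, determined by its frequencies, on which every clean history leaves at least a fraction $p$ of the prompts misrouted. Then the expected regret is at least $c\min\{\kappa,p\}\delta T$.

*Proof.* If the total number of mistakes exceeds $\kappa T$ with probability at least $1/4$, we are done. Suppose otherwise. The appearance condition holds with probability $1-o(1)$, by Chernoff's bound. A union bound shows that, with probability at least $1/2$, round $t$ is clean and its frequency event holds. The prompt $y_t$ is independent of the history and the frequencies. So each round $t>T/2$ is a mistake with probability at least $p/2$. ∎

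The proof does not need the frequencies to be independent of the history. It therefore covers both frozen and redrawn frequencies.

**Lemma 2 (One prompt).**

(a) If $\alpha\le1$ and $\eta\le1/2$, then $\operatorname{Reg}_{T,D}(\alpha,\eta)\ge(T-1)/8$.

(b) For all $\alpha,\eta$, we have $\operatorname{Reg}_{T,D}(\alpha,\eta)\ge cT\min\{1,\eta/\sqrt{T+\alpha}\}$.

*Proof.* With a single prompt, a model with $N_g$ selections and total score $\Sigma$ has index $\Sigma/(N_g+\alpha)+\eta/\sqrt{N_g+\alpha}$.

(a) Let model 1 score $\pm1$ with mean $1/2$. With probability $1/4$, its first score is $-1$. Its index is then negative, while that of model 2 is nonnegative, so model 1 is never selected again.

(b) Assume $\eta>0$, and let model 1 score $\delta=\min\{1,\eta/(9\sqrt{T+\alpha})\}$. In a clean round with $\kappa=1/16$, we have $N_1-N_2\ge T/4$. The bonus of model 2 then exceeds that of model 1 by at least
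$$\frac{\eta T}{8(T+\alpha)^{3/2}}>\frac{\delta T}{T+\alpha}\ge\widetilde\mu_1.$$
Apply Lemma 1. ∎

**Lemma 3 (A small ridge over-explores).** If $\alpha\le1$ and $D\le T$, then for every $\eta$,
$$\operatorname{Reg}_{T,D}(\alpha,\eta)\ge c\sqrt{T\min\{1/\alpha,\sqrt D\}}.$$

*Proof.* By Lemma 2(a), we may assume $\eta>1/2$. Let $n=\lfloor c_1\min\{1/\alpha,\sqrt D\}\rfloor$ for a small constant $c_1$. If $n=0$, Lemma 2(b) suffices.

Otherwise, let $\rho$ be uniform on $he_1,\dots,he_n$, and let model 1 score $\delta=\frac13\sqrt{n/T}$. This score is realized by a multiple of $k(\cdot,0)$ of norm at most $2\delta\le1$. By (3), $d_{\rm eff}\le2$.

**1. The frequency event.** Fix $S_0$ with $\mathbb P(S\le S_0)\ge1/2$. For the frequencies $\omega_j=S_j\xi_j$ of model 2, let
$$u_j=\mathbf 1\{S_j\le S_0\}\,(\sin h\omega_{ji})_{i\le n}.$$
The approximate Gram matrix of the $n$ prompts dominates $M=D^{-1}\sum_ju_ju_j^\top$. By symmetry, $\mathbb EM$ is a multiple of $I$, and $\mathbb EM\succeq ch^2I$. Also, $\mathbb E\|M-\mathbb EM\|_F^2\le Cn^2h^4/D$. For small $c_1$, it follows that $M\succeq(c_2/T)I$ with probability at least $0.9$, where $c_2$ does not depend on $c_1$.

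On this event, for each $i$ there is $w$ with $\|w\|^2\le T/c_2$ and $\varphi(he_{i'})^\top w=\mathbf 1\{i'=i\}$ for all $i'$. By Cauchy–Schwarz,
$$\widetilde\sigma_2^{-2}(he_i)\le w^\top V_2w\le N_2(he_i)+\frac{\alpha T}{c_2}\le N_2(he_i)+\frac T{128n},$$
provided that $c_1\le c_2/128$.

**2. Clean rounds.** Take $\kappa=1/512$. At least $3n/4$ prompts have $N_2\le T/(128n)$, and hence $N_1\ge T/(9n)$. At these prompts, $\widetilde\sigma_2\ge8\sqrt{n/T}$ and $\widetilde\sigma_1\le3\sqrt{n/T}$.

By (1), $\sum_iN_1(he_i)\widetilde\mu_1(he_i)^2\le T\delta^2$. So at most $n/4$ of these prompts have $\widetilde\mu_1>6\delta=2\sqrt{n/T}$. The others are misrouted, because $\eta>1/2$. Lemma 1 with $p=1/2$ gives regret at least $c\sqrt{nT}$. ∎

**Lemma 4 (Alternating scores).** There is a constant $c_0>0$ with the following property. Let $m\ge4$, $2m+1\le\log T$ and $r\le r_0$, and let $b$ be admissible. For all $\alpha>0$ and $\eta\ge0$:

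(i) If $bT\le c_0\min\{1,\alpha\}/m^2$, then $\operatorname{Reg}_{T,D}(\alpha,\eta)\ge c\Delta T/m^2$.

(ii) If $D\le T^{1/10}$ and $bT\le c_0r^2/(mD)^5$, then $\operatorname{Reg}_{T,D}(\alpha,\eta)\ge c\Delta T/(mD)^2$.

*Proof.*

**1. The instance.** Let $\rho$ be uniform on the prompts $(x_l,z)$ with $z\in Z$. In (i), take $Z=\{0\}$ and $n=0$. In (ii), take $Z=\{\pm he_i:i\le n\}$, where $n=C_1D^2$ for a large integer constant $C_1$. The number of prompts is $N=2m$ or $N=4mn$, respectively. By (3), $d_{\rm eff}\le2m+1$.

The function
$$f=\frac1{2m\sqrt{\mathbb E\psi(rS)}}\sum_l(-1)^lk(\cdot,(x_l,0))$$
has norm one. It equals $(-1)^l\Delta$ at $(x_l,z)$ when $\|z\|=h$. In (i), we scale it down to take these values at $z=0$. This is the score of model 1.

By Lemma 2(b), both claims hold unless
$$\eta\le\frac{\Delta\sqrt{T+\alpha}}{1000\,m\sqrt N},\tag{6}$$
so assume (6). We apply Lemma 1 with $\kappa=1/(8N)$ and $p=1/N$. In a clean round, every prompt has been assigned to its better model at least $T/(8N)$ times.

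Write the frequencies of model 1 as $(\omega_j,\omega_j')\in\mathbb R^2\times\mathbb R^n$. Every pair of prompts satisfies
$$1-\widetilde k(y,y')\le\frac4D\sum_j\big(r^2\|\omega_j\|^2+h^2\|\omega'_j\|^2\big).$$
The right side has mean $8r^2\mathbb ES^2+4n/T\le1/200$. Thus, with probability at least $0.97$,
$$\widetilde k\ge\tfrac12\ \text{ on all pairs of prompts},\qquad D^{-1}\textstyle\sum_j|F(\omega_j)|^2\le b.\tag{7}$$

**2. The implicit ridge.** We claim that in every clean round $V_1\succeq\alpha'I$, where $\alpha'=\min\{1,\alpha\}$ in (i) and $\alpha'=cr^2/(m^3D^5)\le1$ in (ii). This is immediate in (i). In (ii), it holds on the intersection of the following three events, each of probability at least $0.99$.

- Let $U_{ji}=\sin(h\omega'_{ji})$. Given the scales $S_j$, these entries are independent and centered. Their variances are $\varsigma_j^2=(1-e^{-2h^2S_j^2})/2$, and their fourth moments are at most $C\varsigma_j^4$. After row $j$ is divided by $\varsigma_j$, the matrix $UU^\top/n$ has expected squared Frobenius distance at most $CD^2/n$ from $I$. The first event is $UU^\top\succeq\frac n2\operatorname{diag}(\varsigma_j^2)$.
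- Since $\mathbb ES^{-1}<\infty$, we can take $\min_jS_j\ge c/D$ as the second event. It gives $\varsigma_j^2\ge c/(TD^2)$.
- Let $\phi_j=\omega_j^\top(x_2-x_0)$. A variable $X\sim\mathcal N(0,s^2)$ satisfies $\mathbb P(|\sin X|\le u)\le Cu(1+1/s)$. Since $\|x_2-x_0\|\ge4r/m$ and $\mathbb ES^{-1}<\infty$, we can take $\min_j|\sin\phi_j|\ge cr/(mD)$ as the third event.

Identify an arbitrary $w\in\mathbb R^{2D}$ with $(w^{(j)})_j\in\mathbb C^D$, and set $q_j(x)=\operatorname{Im}(\overline{w^{(j)}}e^{\mathrm i\omega_j^\top x})$. Then
$$\big(\varphi(x,he_i)-\varphi(x,-he_i)\big)^\top w=-\frac2{\sqrt D}\sum_jq_j(x)U_{ji},$$
$$q_j(x_0)^2+q_j(x_2)^2\ge|w^{(j)}|^2(1-|\cos\phi_j|)\ge\tfrac12|w^{(j)}|^2\sin^2\phi_j.$$
Model 1 is the better model at every prompt $(x_0,z)$ and $(x_2,z)$. In a clean round, therefore,
$$w^\top V_1w\ge\frac T{8N}\cdot\frac2D\sum_{x\in\{x_0,x_2\}}\|U^\top q(x)\|^2\ge\frac{cr^2}{m^3D^5}\|w\|^2.$$
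This proves the claim.

Let $\vartheta=T/(T+\alpha)$. In both cases we obtain
$$\|w_1\|\le2\vartheta\Delta\sqrt{T/\alpha'}.\tag{8}$$
For $\alpha\le T$, this follows from (1) and $\vartheta\ge1/2$. For $\alpha>T$, it follows from $\|w_1\|\le T\Delta/\alpha\le2\vartheta\Delta$.

**3. Correct routing forces a small estimate.** Suppose that the round is clean, the events above hold, and no prompt is misrouted. By (1) and (6), the bonus of the better model exceeds that of the worse model by at most
$$\eta\Big[\big(\tfrac T{8N}+\alpha\big)^{-1/2}-(T+\alpha)^{-1/2}\Big]\le\eta\vartheta\sqrt{\frac{8N}{T+\alpha}}\le\beta_0:=\frac{3\vartheta\Delta}{1000m}.$$
Hence $(-1)^l\widetilde\mu_1(x_l,z)\ge-\beta_0$ at every prompt. For each $z$, (7) gives
$$\Big|\frac1{2m}\sum_l(-1)^l\widetilde\mu_1(x_l,z)\Big|\le\|w_1\|\,\Big\|\frac1{2m}\sum_l(-1)^l\varphi(x_l,z)\Big\|\le\|w_1\|\sqrt b.$$
These $2m$ numbers are bounded below and have a small average, so all of them are small. By (8), for small enough $c_0$,
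$$\max_y|\widetilde\mu_1(y)|\le2m\big(\beta_0+\|w_1\|\sqrt b\big)<\vartheta\Delta/64,\tag{9}$$
where the maximum is over the prompts.

**4. The normal equations force a large estimate.** Let $(y_i,v_i)$ be the data of model 1, and fix a prompt $y$. Multiplying $V_1w_1=\Phi_1^\top v_1$ by $\varphi(y)^\top$ gives
$$\sum_i\widetilde k(y,y_i)v_i=\sum_i\widetilde k(y,y_i)\widetilde\mu_1(y_i)+\alpha\widetilde\mu_1(y)\le(T+\alpha)\max_{y'}|\widetilde\mu_1(y')|.$$
At least $T/16$ scores equal $\Delta$, and at most $T/(8N)\le T/64$ equal $-\Delta$. By (7), the left side is at least $\Delta T/64$. This contradicts (9).

So, on a frequency event of probability at least $0.94$, every clean history leaves some prompt misrouted. Lemma 1 gives regret at least $c\Delta T/N$, which proves both claims. ∎

## Appendix B. Proofs for Section 5.2

**Notation.** Fix prompts $y_1,\dots,y_T$ from an instance with $d_{\rm eff}\le\log T$. Let $z(\omega)=(e^{\mathrm i\omega^\top y_t})_{t\le T}$. For a set $\mathcal A$ of frequencies, let $K_{\mathcal A}=\mathbb E[\mathbf 1_{\mathcal A}\operatorname{Re}zz^*]$. The leverage function is $\tau=z^*(K+I)^{-1}z$.

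**Cited results.** Let $\mathsf U_uf(x)=\mathbb Ef(ux+\sqrt{1-u^2}\,\xi)$ for standard Gaussian $\xi$, and write $\|f\|_q=(\mathbb E|f(\xi)|^q)^{1/q}$ for $q\ne0$.

- **(T1)** (Abbasi-Yadkori et al., 2011.) Let $x_i$ be predictable vectors of norm at most one, and let $V_t=I+\sum_{i\le t}x_ix_i^\top$. Then $\sum_{i\le t}\|x_i\|^2_{V_{i-1}^{-1}}\le2\log\det V_t$. If the $\epsilon_i$ are conditionally $1$-sub-Gaussian, then with probability at least $1-\delta$, we have $\|\sum_{i\le t}\epsilon_ix_i\|^2_{V_t^{-1}}\le\log\det V_t+2\log(1/\delta)$ for all $t$.
- **(T2)** (Tropp, 2012.) Take $D$ i.i.d. positive semidefinite $T\times T$ matrices with mean $I$ and norm at most $L$. Their average dominates $I/2$ with probability at least $1-Te^{-D/(8L)}$.
- **(T3)** (Nelson, 1973.) If $q\ge2$ and $u^2\le1/(q-1)$, then $\|\mathsf U_uf\|_q\le\|f\|_2$.
- **(T4)** (Borell, 1982.) If $f>0$, $q\le p<1$ and $0\le u\le\sqrt{(1-p)/(1-q)}$, then $\|\mathsf U_uf\|_q\ge\|f\|_p$.
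- **(T5)** (Remez, 1936.) If $P$ is a polynomial of degree at most $M$ and $E\subseteq[0,1]$ has positive measure, then $\sup_{[0,1]}|P|\le(4/|E|)^M\sup_E|P|$. The complex case follows by applying the real case to $\operatorname{Re}(e^{\mathrm i\phi}P)$.

### B.1 Proof of Theorem 3

By Lemma 5, it suffices to find $B$ such that, for every tuple of prompts, with probability at least $1-T^{-3}$,
$$K\preceq B^2(\widetilde K+I).\tag{10}$$

**1. Part (a).** Let $\theta=\varepsilon/2$, $L_0=(2\mathbb E\tau^{1+\theta})^{1/\theta}$ and $\mathcal A=\{\tau\le L_0\}$. Lemma 7 gives $L_0\le e^{(1+\theta+o(1))\ell}$. Moreover,
$$\operatorname{tr}[(K+I)^{-1}(K-K_{\mathcal A})]=\mathbb E[\tau;\tau>L_0]\le\tfrac12.$$
Hence $K_{\mathcal A}+I\succeq\frac12(K+I)$. Lemma 6 with $\lambda=1$ and $L=2L_0$ gives (10) with $B=2$.

**2. Part (b).** Let $L=D/(64\log T)$, and take $\mathcal A$ from Lemma 8. Then $\mathbb P(\mathcal A^c)\le p:=128\log^3T/D$. The assumptions on $D$ give $p\to0$ and $\log(1/p)=(\log T)^{a+o(1)}$. Lemma 6 with $\lambda=1$ and Lemma 9 give (10) with $B=T^{\frac{1-a}{4-2a}+o(1)}$.

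**3. Part (c).** Let $\lambda=\max\{1,64T\log T/D\}$. If $D<64\log T$, then $K\preceq TI\preceq\lambda I$. Otherwise, apply Lemma 6 with $\mathcal A=\mathbb R^d$ and $L=T/\lambda$. In both cases, (10) holds with $B^2=2\lambda$. ∎

### B.2 Auxiliary Lemmas

**Lemma 5 (A one-sided bound suffices).** Let $d_{\rm eff}\le\log T$, $G\le T$ and $B\ge1$. Suppose that (10) holds with probability at least $1-T^{-3}$ for every tuple of prompts. With $\alpha=1$ and $\eta=B+4\sqrt\gamma$, the expected regret is at most $C\eta\sqrt{\gamma GT}$ for frozen frequencies. It is at most $C\eta G\sqrt{\gamma T}$ for redrawn frequencies.

*Proof.* Condition on all $T$ prompts. In steps 1 and 2, fix the call for model $g$ in round $t$, and let $\Phi$ contain that call's features at all $T$ prompts.

**1. Approximating the scores.** The vector $f=(s_g(y_i))_{i\le T}$ satisfies $ff^\top\preceq K$. On (10), set $r^{g,t}=(\widetilde K+I)^{-1}f$ and $w^\star=\Phi^\top r^{g,t}$. Then
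$$f=\Phi w^\star+r^{g,t},\qquad \|w^\star\|^2+\|r^{g,t}\|^2=f^\top(\widetilde K+I)^{-1}f\le B^2.$$
If (10) fails, set $r^{g,t}=0$. The law of the vector $r^{g,t}$ does not depend on $t$. Thus $\sum_t\mathbb E(r_t^{g,t})^2\le B^2$, and Cauchy–Schwarz gives
$$\mathbb E\sum_t\max_g|r^{g,t}_t|\le B\sqrt{GT}.\tag{11}$$

**2. Confidence intervals.** Let $Z=D^{-1}\sum_jz(\omega_j)z(\omega_j)^*$. For positive definite $M$,
$$\mathbb E\det(M+zz^*/D)=\det M\,\big(1+\operatorname{tr}(M^{-1}K)/D\big)\le\det(M+K/D).$$
Replacing one frequency at a time gives $\mathbb E\det(I+Z)\le\det(I+K)\le e^\gamma$. Since $\widetilde K\preceq Z+\overline Z$, we also have $\det(I+\widetilde K)\le\det(I+Z)^2$. So $\log\det(I+\widetilde K)\le8\gamma$, except with probability $T^{-3}$.

Let $\Psi$ be the set of past rounds assigned to $g$, and let $\epsilon$ be their score noise. Then
$$w_g-w^\star=V_g^{-1}\Phi_g^\top\epsilon+V_g^{-1}\big(\Phi_g^\top r^{g,t}_\Psi-w^\star\big).$$
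The second term has $V_g$-norm at most $B$, because $V_g=[\Phi_g^\top,I][\Phi_g^\top,I]^\top$. For the first term, apply (T1) with $\delta=T^{-3}$, placing all prompts and frequencies in the initial $\sigma$-field. This bounds its $V_g$-norm by $4\sqrt\gamma$.

A union bound over the calls shows that, except with probability $3/T$,
$$|\widetilde\mu_g(y_t)-s_g(y_t)|\le\eta\widetilde\sigma_g(y_t)+|r_t^{g,t}|\qquad\text{for all }g\text{ and all }t>G.$$
The regret in such a round is then at most $2\eta\widetilde\sigma_{g_t}(y_t)+2\max_g|r_t^{g,t}|$.

**3. Summing the widths.** For frozen frequencies, (T1) and Cauchy–Schwarz bound the sum of the selected widths by $4\sqrt{\gamma GT}$ on the same event.

For redrawn frequencies, use the identity
$$\widetilde\sigma_g^2(y)=\min_u\big\{\|\varphi(y)-\Phi_g^\top u\|^2+\|u\|^2\big\}.$$
It shows that, given the past, $\mathbb E\widetilde\sigma_g^2(y_t)\le\widehat\sigma_{g,t}^2$, where $\widehat\sigma_{g,t}$ is the width under the exact kernel. Let $p_{g,t}$ be the conditional probability of selecting $g$. By Cauchy–Schwarz, (T1) and (2),
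$$\mathbb E\sum_{t>G}\mathbf 1\{g_t=g\}\widetilde\sigma_g(y_t)\le\mathbb E\sum_{t>G}\sqrt{p_{g,t}}\,\widehat\sigma_{g,t}\le\Big(T\,\mathbb E\sum_{t>G:\,g_t=g}\widehat\sigma_{g,t}^2\Big)^{1/2}\le\sqrt{2\gamma T}.$$
Sum over $g$ and use (11). The first $G$ rounds and the failure event cost at most $2G+6$. ∎

**Lemma 6 (Sampling).** Let $\lambda>0$, and suppose that $z^*(K_{\mathcal A}+\lambda I)^{-1}z\le L$ on $\mathcal A$. If $D\ge32(L+1)\log T$, then $\widetilde K+\lambda I\succeq\frac12(K_{\mathcal A}+\lambda I)$ with probability at least $1-T^{-3}$.

*Proof.* Put $M=K_{\mathcal A}+\lambda I$. Apply (T2) to $M^{-1/2}(\mathbf 1_{\mathcal A}\operatorname{Re}zz^*+\lambda I)M^{-1/2}$, which has mean $I$ and norm at most $L+1$. Restoring the frequencies outside $\mathcal A$ only increases the average. ∎

**Lemma 7 (Leverage moments on a sphere).** For the RBF kernel and fixed $\theta>0$, we have $\|\tau\|_{1+\theta}\le e^{(\theta+o(1))\ell}$, uniformly over the prompts and the dimension.

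*Proof.* Let $\kappa=1+\theta/2$. Let $K^{(\kappa)}$ be the Gram matrix for frequencies drawn from $\mathcal N(0,\kappa I)$.

**1. Changing the bandwidth.** Because all prompts have norm $R$,
$$K^{(\kappa)}=e^{-\kappa R^2}\sum_{j\ge0}\kappa^jH_j,\qquad H_j=\big[(y_t^\top y_{t'})^j/j!\big]_{t,t'}\succeq0.$$
The terms with $j>m$ have total trace at most $T(\kappa R^2)^{m+1}/(m+1)!$. This is at most $1$ for some $m=(1+o(1))\ell$. The other terms sum to at most $\kappa^mK$. Consequently,
$$K^{(\kappa)}+I\preceq2\kappa^m(K+I),\qquad \operatorname{tr}[(K+I)^{-1}K^{(\kappa)}]\le\kappa^m\log T+1.\tag{12}$$

**2. Averaging the reciprocal of the leverage.** By Cauchy–Schwarz,
$$1/\tau(\omega)=\min\{u^*(K+I)u:\ u\in\mathbb C^T,\ u^*z(\omega)=1\}.$$
Let $u$ be the minimizer at $\omega$. The entrywise product $u\circ z(\xi)$ is feasible at $\omega+\xi$. Averaging its objective over $\xi\sim\mathcal N(0,(\kappa-1)I)$ and using (12), we obtain
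$$\mathbb E_\xi\frac1{\tau(\omega+\xi)}\le u^*(K^{(\kappa)}+I)u\le\frac{2\kappa^m}{\tau(\omega)}.$$

**3. Reverse hypercontractivity.** Set $f(x)=1/\tau(\sqrt\kappa\,x)$. Step 2 says that $\tau\le2\kappa^m/\mathsf U_{1/\sqrt\kappa}f$. Apply (T4) with $p=-1$ and $q=-(1+\theta)$, for which $(1-p)/(1-q)=1/\kappa$. This gives
$$\|\tau\|_{1+\theta}\le\frac{2\kappa^m}{\|f\|_{-1}}=2\kappa^m\operatorname{tr}[(K+I)^{-1}K^{(\kappa)}]\le2\kappa^{2m}(\log T+1).$$
Finally, $\kappa^{2m}\le e^{\theta m}$. ∎

**Lemma 8 (Removing outlying frequencies).** For every $L>0$ there is a set $\mathcal A$ with $\mathbb P(\mathcal A^c)\le\gamma/L$ on which $z^*(K_{\mathcal A}+I)^{-1}z\le L$.

*Proof.* Let $\mathcal A_0=\mathbb R^d$, $M_i=K_{\mathcal A_i}+I$ and $\mathcal A_{i+1}=\mathcal A_i\cap\{z^*M_i^{-1}z\le L\}$. By concavity of $\log\det$,
$$\log\det M_i-\log\det M_{i+1}\ge\operatorname{tr}[M_i^{-1}(M_i-M_{i+1})]\ge L\,\mathbb P(\mathcal A_i\setminus\mathcal A_{i+1}).$$
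Take $\mathcal A=\bigcap_i\mathcal A_i$. Summing over $i$ and using (2) gives the probability bound. The leverage bound follows from $M_i\to K_{\mathcal A}+I$. ∎

**Lemma 9 (Extrapolating to the removed frequencies).** Consider the RBF kernel and fix $a\in[0,1)$. Suppose that $\mathbb P(\mathcal A^c)\le p$, where $p\to0$ and $\log(1/p)=(\log T)^{a+o(1)}$. Then, uniformly over $\mathcal A$, the prompts and the dimension,
$$K\preceq T^{\frac{1-a}{2-a}+o(1)}(K_{\mathcal A}+I).$$

*Proof.* Take $x\in\mathbb R^T$ with $x^\top(K_{\mathcal A}+I)x\le1$, and let $H(\omega)=\sum_tx_te^{\mathrm i\omega^\top y_t}$. We must bound $x^\top Kx=\mathbb E|H|^2$. We have $|H|\le\|x\|_1\le\sqrt T$ and $\mathbb E[|H|^2;\mathcal A]\le1$. Hence $\mathcal B=\{|H|>p^{-1/2}\}$ has probability at most $2p$.

**1. Typical frequencies.** Set
$$u_0^2=\frac{\log(1/p)}{4\log T},\qquad q=1+u_0^{-2},\qquad W=2R\sqrt{\log T},\qquad Q=\frac1{u_0}\int_0^{u_0}\mathsf U_u\mathbf 1_{\mathcal B}\,du.$$
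By (T3), $\|Q\|_q\le\sqrt{2p}$. Therefore
$$\mathbb P(Q>1/16)\le(16\sqrt{2p})^q\le p^{q/4}\le1/T.$$
Also, $\max_t|\omega^\top y_t|\le W$ except with probability $2/T$. The frequencies that violate either condition contribute at most $3$ to $\mathbb E|H|^2$. Fix any other $\omega$.

For an independent standard Gaussian $\omega'$, let $\omega_\pm(u)=u\omega\pm\sqrt{1-u^2}\,\omega'$. The expected fraction of $u\in[0,u_0]$ for which either point lies in $\mathcal B$ is at most $1/8$. So we can fix $\omega'$ for which this fraction is at most $1/2$ and $\max_t|\omega'^\top y_t|\le W$.

**2. An entire function of one variable.** Define
$$J(u)=\frac{H(\omega_+(u))+H(\omega_-(u))}2=\sum_tx_te^{\mathrm iu\omega^\top y_t}\cos\big(\sqrt{1-u^2}\,\omega'^\top y_t\big).$$
The last expression is entire in $u$, and $J(1)=H(\omega)$. We have $|J|\le p^{-1/2}$ on a subset of $[0,u_0]$ of measure at least $u_0/2$. For complex $u$ with $|u|\ge1$, we have $|J(u)|\le\sqrt Te^{3W|u|}$.

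By Cauchy's estimate, the $j$-th Taylor coefficient of $J$ has modulus at most $\sqrt T(3eW/j)^j$ when $j\ge3W$. For $M\ge6eW$, the Taylor polynomial $P$ of degree $M-1$ therefore satisfies
$$|J(u)-P(u)|\le2\sqrt T(3eWu/M)^M,\qquad 0\le u\le1.$$
Applying (T5) to $P$ gives
$$|H(\omega)|\le(8/u_0)^Mp^{-1/2}+4\sqrt T(24eW/M)^M.$$

**3. Choosing the degree.** Take $M=\lceil\ell/(2-a)\rceil$. We have
$$1/u_0=(\log T)^{(1-a)/2+o(1)},\qquad W/M=(\log T)^{-1/2+o(1)},\qquad p^{-1/2}=T^{o(1)}.$$
Both terms in the bound on $|H(\omega)|$ are then $T^{\frac{1-a}{4-2a}+o(1)}$. Squaring and averaging over $\omega$ completes the proof. ∎
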